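# Greedy meets its Limit: The Exact Price of the Submodularity Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cardinality constrained maximization of a non-negative set function that need not be monotonic or submodular. Zhou and Spanos bounded the performance of random greedy on this problem through the *submodularity index (SmI)*, with a penalty that grows quadratically in the budget. We replace their bound by an exact one. If the SmI is at least $-\delta$ times the optimum, then for every budget random greedy achieves the ratio

$$\rho(\delta)=(1+\delta)\,e^{-\frac{1-\delta}{1+\delta}}-2\delta ,$$

and this is its true worst-case ratio for every $\delta\in[0,1]$. For $\delta\ge 1/27$, no algorithm with subexponentially many queries does better. For $0<\delta<1/27$, no such algorithm gains more than $0.024$.

## 1 Introduction

Sensor placement, covariate selection and causal structure learning all ask for a small subset with a large information score. Such scores often lack the properties on which greedy selection relies. The directed information from a set to its complement is not monotonic, and the directed information from a set to a target process is not submodular. Zhou and Spanos [1] introduced the SmI to treat both difficulties together. Their main theorem gives random greedy the ratio $1/e$, corrected by the SmI of order $k$ and by $\binom k2$ times the SmI of order two, where $k$ is the budget.

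For submodular objectives, the ratio $1/e$ of random greedy [2] has since been raised to $0.401$ [3] and to $2\sqrt3-3\approx0.464$ [4], while $8/17$ cannot be exceeded [5]. For monotonic objectives with submodularity ratio $\gamma$, the guarantee $1-e^{-\gamma}$ of [6] is optimal [7]. The authors of [8] extend this multiplicative notion to non-monotonic functions. Additive relaxations are studied in [9, 10], and perturbed function values in [11]. We know of no earlier tight bound in terms of the SmI for non-monotonic functions.

In this work we find such a bound. Our contributions are: (1) We remove the quadratic term of [1] and determine the worst-case ratio $\rho(\delta)$ of random greedy for all $\delta\in[0,1]$. (2) We prove that $\rho(\delta)$ is optimal among all query-efficient algorithms when $\delta\ge1/27$. For smaller positive $\delta$ we locate the optimum only to within $0.024$. (3) It follows that the ratios of [3, 4] cannot be kept without a quadratic penalty.

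Section 2 fixes notation, and Section 3 examines the existing bound. Section 4 contains the main results, and Section 5 compares them with earlier guarantees. All proofs are in the supplementary material that follows the references.

## 2 Preliminary

**Subset Selection.** Let $|V|=n$ and let $f:2^V\to\mathbb R_{\ge0}$ be given by a value oracle. Algorithms may query any set and must return a set of size at most $k$. We write $S^*$ for an optimal such set. We also write $f_S(A)=f(A\cup S)-f(A)$, $f_y=f_{\{y\}}$ and $t_+=\max\{t,0\}$.

**Definition 1** ([1]) *For disjoint $S,A$ and a location set $L$, let*

$$\varphi_f(S,A)=\sum_{y\in S}f_y(A)-f_S(A),\qquad \lambda_f(L,k)=\min_{A\subseteq L,\ S\cap A=\emptyset,\ |S|\le k}\varphi_f(S,A).$$

We allow $|S|\le1$, so $\lambda_f\le0$. This truncates the positive values admitted in [1] and leaves negative values unchanged. The quantity $\varphi_f$ is linear in $f$, and it is non-negative when $f$ is submodular.

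**Random Greedy.** We use the algorithm of [2], in which a step may be idle. It makes $O(kn)$ queries and needs no knowledge of the SmI.

> **Algorithm 1.** Set $S_0=\emptyset$. For $i=1,\dots,k$:
> 1. Choose $M_i\subseteq V\setminus S_{i-1}$ with $|M_i|\le k$ maximizing $\sum_{y\in M_i}f_y(S_{i-1})$.
> 2. Set $S_i=S_{i-1}\cup\{y\}$, where each $y\in M_i$ is chosen with probability $1/k$. With the remaining probability set $S_i=S_{i-1}$.
>
> Return $S^g=S_k$.

## 3 Problem Formulation and the Existing Bound

**The Location Set.** For non-positive indices, the proof of [1, Theorem 3] arrives at

$$E[f(S^g)]\ \ge\ \frac1e f(S^*)+\lambda_f(L,k)+\binom k2\lambda_f(L,2) \tag{1}$$

with $L=S^g$, and the theorem is a consequence of (1) in ratio form. That proof uses the index at sets containing $S^*$, so $L$ should be read as $S^g\cup S^*$. The change is necessary.

**Proposition 1** *For each $k\ge2$ there is $f\ge0$ with $f(S^*)=k$ such that every run of Algorithm 1 has $f(S^g)=2$ and $\lambda_f(S^g,k)=\lambda_f(S^g,2)=0$.*

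**The Normalized Index.** The two indices in (1) can be equal, as for a modular function plus a bonus for one pair of elements. In that case (1) says nothing unless the index is $O(k^{-2})$ times the optimum. We ask what can be guaranteed from the single assumption

$$\lambda_f(V,k)\ge-\delta f(S^*),\qquad 0\le\delta\le1. \tag{2}$$

Let $\alpha^*(\delta)$ be the supremum of the expected approximation ratios that randomized algorithms with polynomially many queries achieve on all instances satisfying (2).

## 4 Submodularity Index and Optimal Performance Guarantee

Throughout, put $a=1+\delta$ and

$$r(x)=(1-ax)_+,\qquad P(x)=-a(1-x)\ln(1-x)-2\delta x .$$

The function $P$ is concave on $[0,1)$ and satisfies

$$P(x)+(1-x)P'(x)=a(1-x)-2\delta. \tag{3}$$

Its maximum is $\rho(\delta)$, attained at $x^*=1-e^{-(1-\delta)/a}\le1-1/e$. The function $\bar P(x)=P(\min\{x,x^*\})$ is non-negative, concave, non-decreasing and $C^1$ on $[0,1]$. By (3),

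$$\bar P(x)+(1-x)\bar P'(x)\ge r(x)-\delta. \tag{4}$$

**The Exact Ratio of Random Greedy.** The quadratic term in (1) comes from estimating $f(S_i\cup S^*)$ pair by pair. We follow this quantity along the run instead. The idea is due to Santiago and Yoshida [8, Lemma 2.3], who used it in the multiplicative setting.

**Lemma 1** *If $E[\lambda_f(S^g\cup S^*,k)]\ge-\delta f(S^*)$, then $E[f(S_i\cup S^*)]\ge\big(a(1-1/k)^i-\delta\big)f(S^*)$ for $0\le i\le k$.*

**Theorem 1** *Let $f\ge0$, $k\ge1$ and $\delta\in[0,1]$. If $E[\lambda_f(S^g\cup S^*,k)]\ge-\delta f(S^*)$, and in particular if (2) holds, then*

$$E[f(S^g)]\ge\rho(\delta)f(S^*).$$

*Consequently, every $f\ge0$ satisfies*

$$E[f(S^g)]\ge\frac1e f(S^*)+\Big(2-\frac3e\Big)E[\lambda_f(S^g\cup S^*,k)]. \tag{5}$$

Compared with (1), the bound (5) has no quadratic term, and the coefficient of the other term drops from $1$ to $2-3/e<0.897$. The full bound $\rho(\delta)$ is positive for every $\delta<1$, and it cannot be improved.

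**Theorem 2** *For every $\delta\in[0,1]$, the infimum of $E[f(S^g)]/f(S^*)$ over instances satisfying (2) equals $\rho(\delta)$.*

**A Limit for All Algorithms.** We now construct instances that hide their optimum from every efficient algorithm. Hiding random subsets and flattening the objective near symmetric points follows [12, 13]. The use of directed cut terms is suggested by [14]. The new task is to make the visible optimum equal to $\rho(\delta)$ while the index stays at $-\delta$. We work with a continuous form of the SmI.

**Definition 2** *A Lipschitz function $F$ on $[0,1]^d$ belongs to $\mathcal C_\delta$ if, for almost every $p$ and all $p'\ge p$ in the cube,*

$$F(p')\le F(p)+\nabla F(p)\cdot(p'-p)+\delta. \tag{6}$$

Fix $\delta\in(0,1]$ and set

$$c=\max\{\delta,\ a/4-\delta\},\qquad Q(x)=x(1+c-ax)=ax(1-x)+(c-\delta)x,$$

$$\rho^+(\delta)=\rho(\delta)+0.024\,(1-27\delta)_+ .$$

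The first lemma provides the profile that an algorithm will see.

**Lemma 2** *There is a concave Lipschitz function $G$ on $[0,1]$ with the following properties. Here $T_x(u)=G(x)+G'(x)(u-x)$ for $x<1$, and $G'$ is the right derivative.*

1. *$0\le G\le Q$ and $\max G\le\rho^+(\delta)$.*
2. *$x(r(x)+c)\le G(x)+\delta$.*
3. *$r(x)\le T_x(1)+\delta$.*

The second lemma places a point of value $1$ behind this profile. On $[0,1]^3$ define $\Psi(u,v,w)=\min\{\Psi_1,\Psi_2,\Psi_3\}$, where

$$\begin{aligned}
\Psi_1&=u\,r(v)+cu,\\
\Psi_2&=u\,r(v)+cv(1-w),\\
\Psi_3&=w\,r(v)+av(1-u)+(c-\delta)v(1-w).
\end{aligned}$$

**Lemma 3** *The function $\Psi$ is non-negative, is $2$-Lipschitz in each variable, and lies in $\mathcal C_\delta$. It satisfies $\Psi(1,0,1)=1$, $\Psi(x,x,0)\ge G(x)$, and*

$$\Psi(u,v,w)\le T_x(u)+\delta\qquad\text{whenever } x<1 \text{ and } x\le\min\{u,v\}. \tag{7}$$

The third lemma joins the two functions. For $0<\eta\le1/4$, put $K=4/\eta^2$ and $\ell=w+\eta(u-v-\eta)$, and let

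$$F_0(u,v,w)=\min\{\Psi+2\eta,\ G(u)+\ell_+\},\qquad F(u,v,w,z)=\min\{F_0+Kz,\ 1\}.$$

**Lemma 4** *We have $0\le F\le1$ and $F\in\mathcal C_{\delta+4\eta}$. If $|u-v|\le\eta/2$ and $|w-z|\le\eta^2/4$, then $F=\min\{G(u)+Kz,1\}$.*

These lemmas lead to the main result.

**Theorem 3** *For every $\delta\in(0,1]$ and $\varepsilon>0$ there are $\gamma,C>0$ such that the following holds for all large $k$. For every randomized algorithm making at most $e^{\gamma k}$ queries, there is $f\ge0$ on at most $Ck$ elements that satisfies (2) and $f(S^*)>0$, and on which the output $S$ obeys*

$$E[f(S)]\le(\rho^+(\delta)+\varepsilon)f(S^*).$$

*This function also satisfies $\lambda_f(V,2)\ge-Ck^{-2}f(S^*)$.*

Theorems 1 and 3 together give the following.

**Corollary 1** *For $1/27\le\delta\le1$ we have $\alpha^*(\delta)=\rho(\delta)$, and random greedy attains this ratio. For $0<\delta<1/27$ we have $\rho(\delta)\le\alpha^*(\delta)\le\rho^+(\delta)$.*

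## 5 Comparison and Implications

**Size of the Improvement.** Table 1 compares our bounds with (1) in its most favorable case, where the quadratic term is ignored.

Table 1: Approximation ratios under (2), rounded to three digits.

| $\delta$ | 0.01 | 1/27 | 0.1 | 0.25 | 0.5 | 0.75 |
|---|---|---|---|---|---|---|
| (1) without its quadratic term | 0.358 | 0.331 | 0.268 | 0.118 | none | none |
| Guarantee $\rho$ | 0.359 | 0.336 | 0.285 | 0.186 | 0.075 | 0.017 |
| Limit $\rho^+$ for all algorithms | 0.377 | 0.336 | 0.285 | 0.186 | 0.075 | 0.017 |

**Stronger Submodular Algorithms.** One might hope to improve (1) by substituting the algorithm of [3] or [4] for random greedy. However, $\alpha^*(0)\ge2\sqrt3-3$ by [4], whereas $\alpha^*(\delta)\le1/e+0.024<0.392$ for every $\delta>0$. The optimal ratio therefore jumps at zero, and a higher leading constant forces a quadratic penalty.

**Corollary 2** *Let $\alpha>0.392$ and $C_1\ge0$ be constants, and let $\beta(k)\ge0$. Suppose that an algorithm with polynomially many queries guarantees*

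$$E[f(S)]\ge\alpha f(S^*)+C_1\lambda_f(V,k)+\beta(k)\lambda_f(V,2)$$

*for all $f\ge0$. Then $\beta(k)=\Omega(k^2)$.*

## 6 Conclusion

The SmI of order $k$ alone determines the worst-case performance of random greedy, through the function $\rho$. For $\delta\ge1/27$, no query-efficient algorithm has a better worst case. We have not determined $\alpha^*(\delta)$ for $0<\delta<1/27$, and we make no improvement for exactly submodular objectives.

# Supplementary Material

## 1. Proofs for Random Greedy

**Proof of Proposition 1.** Let $V=O\sqcup D$ with $|O|=k$ and $|D|=2k$. Put $f(S)=|S|$ if $S\subseteq O$, and $f(S)=1+|S\cap D|/k$ otherwise. Then $f(S^*)=f(O)=k$. At each step the $k$ largest marginals belong to $D$, so $S^g\subseteq D$ and $f(S^g)=2$.

For non-empty $A\subseteq D$, the function $f(A\cup\cdot)$ is modular, so $\varphi_f(S,A)=0$. Also $\varphi_f(S,\emptyset)=|S|+|S\cap D|/k-f(S)\ge0$. Hence both indices vanish. ∎

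**Proof of Lemma 1.** Put $q=1-1/k$. Condition on the first $i$ steps and on $M_{i+1}$. Write $A=S_i\cup S^*$ and $M=M_{i+1}\setminus A$. The conditional expectation of $f(S_{i+1}\cup S^*)$ is

$$f(A)+\frac1k\sum_{y\in M}f_y(A)=qf(A)+\frac{f(A\cup M)+\varphi_f(M,A)}k\ \ge\ qf(A)+\frac{\varphi_f(M,A)}k .$$

On every run $A\subseteq S^g\cup S^*$, so $\varphi_f(M,A)\ge\lambda_f(S^g\cup S^*,k)$. Taking expectations gives

$$E[f(S_{i+1}\cup S^*)]\ge qE[f(S_i\cup S^*)]-\delta f(S^*)/k .$$

The claim is an equality at $i=0$ and follows by induction. ∎

**Proof of Theorem 1.** The case $f(S^*)=0$ is trivial, so scale to $f(S^*)=1$. Put $\phi_i=E[f(S_i)]$ and $x_i=1-q^i$. By the choice of $M_{i+1}$,

$$\sum_{y\in M_{i+1}}f_y(S_i)\ge\sum_{y\in S^*\setminus S_i}f_y(S_i)=f(S_i\cup S^*)-f(S_i)+\varphi_f(S^*\setminus S_i,S_i).$$

The last term has expectation at least $-\delta$. With Lemma 1 this gives

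$$\phi_{i+1}\ge q\phi_i+\frac{a(1-x_i)-2\delta}{k}.$$

Suppose that $x_i\le x^*$ and $\phi_i\ge P(x_i)$. Using (3) and $x_{i+1}-x_i=(1-x_i)/k$, we get

$$\phi_{i+1}\ge P(x_i)+P'(x_i)(x_{i+1}-x_i). \tag{8}$$

Let $j$ be the last index with $x_j\le x^*$. Then $j<k$, because $x_k>1-1/e$. Starting from $\phi_0\ge0=P(0)$, inequality (8) and concavity give $\phi_i\ge P(x_i)$ for all $i\le j$. Since $P'(x_j)\ge0$ and $x_{j+1}>x^*$, one more use of (8) gives

$$\phi_{j+1}\ge P(x_j)+P'(x_j)(x^*-x_j)\ge P(x^*)=\rho(\delta).$$

No $M_i$ contains an element of negative marginal value, so $\phi_k\ge\phi_{j+1}$.

For (5), take $\delta=-E[\lambda_f(S^g\cup S^*,k)]$. If $\delta\le1$, use $\rho(\delta)\ge P(1-1/e)=1/e-(2-3/e)\delta$. If $\delta>1$, the right side of (5) is negative. ∎

**Proof of Theorem 2.** Theorem 1 gives one direction. For the other, fix $\varepsilon\in(0,1)$ and put $\Gamma(t)=\bar P(1-e^{-t})$. This function is $C^1$, concave and non-decreasing, with values in $[0,\rho(\delta)]$. By (4),

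$$\Gamma(t)+\Gamma'(t)\ge r(1-e^{-t})-\delta. \tag{9}$$

Let $V=O\sqcup D\sqcup Z$, with each part of size $k$. For a set $S$ put $w=|S\cap O|/k$, $v=|S\cap D|/k$ and $t=|S\setminus O|/k$, and define

$$f(S)=w\,r(v)+(1-w)\Gamma(t)+\varepsilon(t+v)+\frac\delta k\mathbf 1[w=0].$$

Then $0\le f\le5$ and $f(S^*)\ge f(O)=1$.

*The index.* The two middle terms are submodular, so it suffices to bound the contribution of the first and last terms to $\varphi_f(S,A)$.

If $A$ meets $O$, the last term contributes zero. The first term equals $w(1-av)+w(av-1)_+$. This is a submodular function plus a monotonic function with values in $[0,\delta]$, so it contributes at least $-\delta$.

If $A$ misses $O$, let $v$ refer to $A$ and let $v',w'$ refer to $A\cup S$. The first term contributes $w'(r(v)-r(v'))\ge0$. The last contributes at least $-\delta|S\cap O|/k\ge-\delta$. Thus (2) holds.

*The run.* Consider a current set with $w=0$ and

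$$v\ge1-e^{-t}-\varepsilon/4. \tag{10}$$

Multiply all marginals by $k$. An element of $O$ then has marginal $r(v)-\Gamma(t)-\delta$, which is at most $\Gamma'(t)+\varepsilon/2$ by (9) and (10). An element of $Z$ has marginal $\Gamma'(t)+\varepsilon+o(1)$, uniformly in $t$ as $k\to\infty$. An element of $D$ has marginal exactly $\varepsilon$ larger than that.

For large $k$, the candidate set therefore consists of the $k(1-v)$ remaining elements of $D$ and of $kv$ elements of $Z$. Enough elements of $Z$ remain because the current set has size at most $k$.

As long as (10) holds, after $i$ steps we have $w=0$ and $t=i/k$, and $kv$ evolves as the number of distinct values among $i$ uniform draws from $k$ values. That number has mean $k(1-q^i)\ge k(1-e^{-i/k})$, and changing one draw changes it by at most one. By the bounded differences inequality [15], it falls more than $\varepsilon k/4$ below its mean with probability at most $e^{-\varepsilon^2k/8}$.

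So (10) holds throughout the run with probability at least $1-ke^{-\varepsilon^2k/8}$. Hence $E[f(S^g)]\le\rho(\delta)+2\varepsilon+o(1)$. Let $k\to\infty$ and then $\varepsilon\to0$. ∎

## 2. Proofs for the Query Lower Bound

We use two elementary facts about $\mathcal C_\delta$.

**(A)** The class is closed under finite minima and under adding affine functions. Indeed, at almost every $p$ the gradient of a minimum is the gradient of a function attaining it at $p$. Inequality (6) for that function then implies (6) for the minimum.

**(B)** The class contains $\Phi+b$ whenever $\Phi$ is a quadratic polynomial whose second-order coefficients are all non-positive and $b$ is Lipschitz and non-decreasing with values in $[0,\delta]$. Indeed, $\Phi$ satisfies (6) with no error, while $\nabla b\ge0$ and $b(p')\le b(p)+\delta$.

**Proof of Lemma 2.** We first estimate

$$h(x)=x(5/4-x)+(1-x)\ln(1-x).$$

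Since $h''=-2+1/(1-x)$, the function $h$ is concave on $[0,1/2]$ and convex on $[1/2,1)$. Direct evaluation gives

$$h(5/16)<0.03537,\quad |h'(5/16)|<0.00031,\quad h(33/56)<0.0239,\quad h(5/8)<0.0229.$$

The tangent at $5/16$ shows that $h<0.0355<1/28$ on $[0,1/2]$. Convexity then gives

$$h\le1/28\ \text{ on }[0,5/8],\qquad h\le0.024\ \text{ on }[33/56,5/8]. \tag{11}$$

Put $\theta=\min\{1,28\delta/a\}$, so that $\theta=1$ exactly when $\delta\ge1/27$. Define

$$G=(1-\theta)Q+\theta\min\{Q,\bar P\}.$$

This function is concave and Lipschitz, and $G\le Q$.

*Part 1.* We have $\rho(\delta)\ge\max\{0,a/e-2\delta\}\ge c-\delta$. By concavity, $\bar P(x)\ge\rho(\delta)x\ge(c-\delta)x$. The same lower bound holds for $Q$, so

$$G(x)\ge(c-\delta)x\ge0. \tag{12}$$

If $\delta\ge1/27$, then $G\le\bar P\le\rho(\delta)$.

Whenever $c=a/4-\delta$, we have $Q=P+ah$, and $Q$ peaks at $\hat x=5/8-\delta/a$. This applies when $\delta<1/27$, and then $\hat x\in[33/56,5/8]$. By (11), $\max Q\le\rho(\delta)+0.024a$. Therefore

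$$\max G\le\rho(\delta)+0.024\,a(1-\theta)=\rho^+(\delta).$$

*Part 2.* We claim that $Q-\bar P\le\max\{\delta,a/28\}$. Since $\bar P$ is non-decreasing and $\bar P\ge P$, it is enough to bound $Q-P$ up to the peak of $Q$.

- If $c=a/4-\delta$, the peak is at most $5/8$, and $Q-P=ah\le a/28$ by (11).
- If $c=\delta$, the peak is $1/2$, and $-\ln(1-x)\ge x$ gives $Q-P\le2\delta x\le\delta$.

It follows that $Q-G=\theta(Q-\bar P)_+\le\delta$. Also $cx\le G(x)+\delta$ by (12). Since $x(r(x)+c)=\max\{Q(x),cx\}$, Part 2 follows.

*Part 3.* Using $(1-x)^2\ge(1-x)-1/4$ and the definition of $c$,

$$Q(x)+(1-x)Q'(x)=a(1-x)^2+c-\delta\ge\max\{0,\ a(1-x)-2\delta\}\ge r(x)-\delta.$$

By (4), $\bar P$ satisfies the same final bound. Each right tangent of $\min\{Q,\bar P\}$ is a tangent of $Q$ or of $\bar P$ at the same point. The bound is preserved by convex combinations, so it holds for $G$. ∎

**Proof of Lemma 3.** Non-negativity and the Lipschitz bound follow from the formulas, since $\delta\le c\le1$ and $a\le2$.

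Substitute $r(v)=(1-av)+(av-1)_+$. Each $\Psi_i$ then has the form in (B), with $b=u(av-1)_+$ or $b=w(av-1)_+$. By (A), $\Psi\in\mathcal C_\delta$.

At $(1,0,1)$ the three functions equal $1+c$, $1$ and $1$. At $(x,x,0)$ the first two equal $x(r(x)+c)\ge Q(x)$, and the third equals $Q(x)\ge G(x)$.

It remains to prove (7). If $u\le v$, Lemma 2(2) and concavity give

$$\Psi_1\le u(r(u)+c)\le G(u)+\delta\le T_x(u)+\delta.$$

Now let $v<u$ and put $s=(u-v)/(1-v)$. Then $u=s+(1-s)v$ and $1-u=(1-s)(1-v)$. By Parts 2 and 3 of Lemma 2,

$$R:=s\,r(v)+(1-s)\,v\,(r(v)+c)\le sT_v(1)+(1-s)G(v)+\delta=T_v(u)+\delta.$$

Concavity and $x\le v<u$ give $T_v(u)\le T_x(u)$. Thus $R\le T_x(u)+\delta$.

If $w\ge s$, then $\Psi_2\le u\,r(v)+cv(1-s)=R$.

If $w\le s$, we use $\Psi_3$. It is affine in $w$, so it suffices to check the two endpoints.

- At $w=s$ it equals $s\,r(v)+(1-s)Q(v)\le R$.
- At $w=0$ it equals $(v/u)Q(u)\le G(u)+\delta\le T_x(u)+\delta$. ∎

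**Proof of Lemma 4.** The bounds $0\le F\le1$ are clear. By (A), membership follows once we show $F_0\in\mathcal C_{\delta+4\eta}$. Let $p=(u,v,w)\le p'=(u',v',w')$. Outside a null set of points $p$, one of three cases holds, and the gradient of $F_0$ at $p$ is that of the indicated branch.

*Case 1: $F_0(p)=\Psi(p)+2\eta$.* Inequality (6) follows from $\Psi\in\mathcal C_\delta$ and $F_0\le\Psi+2\eta$.

*Case 2: $F_0(p)=G(u)+\ell(p)$ and $\ell(p)>0$.* The tangent at $p$, evaluated at $p'$, is $T_u(u')+\ell(p')$. Since $\ell\ge-2\eta$ on the cube, this is at least $G(u')+\ell(p')_+-2\eta\ge F_0(p')-2\eta$.

*Case 3: $F_0(p)=G(u)$ and $\ell(p)<0$.* The tangent value is $T_u(u')$. From $\ell(p)<0$ we get $v'\ge v>u-\eta$. By the Lipschitz bound and (7),

$$F_0(p')\le\Psi(p')+2\eta\le\Psi(u',\max\{v',u\},w')+4\eta\le T_u(u')+\delta+4\eta.$$

For the last assertion, both sides equal $1$ when $z\ge\eta^2/4$. Otherwise $w\le\eta^2/2$, and hence $\ell\le0$. Moreover,

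$$\Psi(u,v,w)\ge\Psi(u,u,0)-\eta-\eta^2\ge G(u)-2\eta.$$

So $F_0=G(u)$. ∎

**Proof of Theorem 3.** Choose $\eta\in(0,1/4]$ with $3\eta+6\eta/\delta\le\varepsilon$, and put $\zeta=\eta^3/8$. Implied constants below depend only on $\delta$ and $\eta$.

*Smoothing.* Let $U$ be a random vector with a smooth density compactly supported in $(0,1)^4$. Define

$$\bar F(p)=E[F(\tilde p)],\qquad \tilde p=(1-\zeta)p+\zeta U.$$

Then $\bar F$ is smooth with bounded second derivatives, and $\nabla\bar F(p)=(1-\zeta)E[\nabla F(\tilde p)]$. Apply Lemma 4 to $\tilde p\le\tilde p'$, formed with the same $U$, and average. This shows that $\bar F$ satisfies (6) with error $\delta+4\eta$ for *all* $p\le p'$.

Call $p=(u,v,w,z)$ *balanced* if $|u-v|\le\zeta$ and $|w-z|\le\zeta$. For such $p$, the corresponding differences at $\tilde p$ are at most $2\zeta\le\eta^2/4$. By Lemma 4, $\bar F(p)=H(u,z)$, where

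$$H(u,z):=E\big[\min\{G(\tilde u)+K\tilde z,1\}\big]\le\rho^+(\delta)+Kz+\eta/2. \tag{13}$$

*The instance.* Let $V=X_1\sqcup X_2$ with $|X_1|=k$ and $|X_2|=\lceil Kk/\eta\rceil$. Put $m=\lfloor\eta k\rfloor$. Choose uniformly random subsets $B\subseteq X_1$ and $W\subseteq X_2$, each of size $m$. Define

$$p(S)=\left(\frac{|S\cap X_1|}{k},\ \frac{|S\cap B|}{m},\ \frac{|S\cap W|}{m},\ \frac{|S\cap X_2|}{|X_2|}\right),\qquad f(S)=\bar F(p(S))+\frac{6\eta}\delta .$$

*The optimum.* The set $(X_1\setminus B)\cup W$ has size $k$. Its perturbed coordinates satisfy $\tilde u\ge1-\eta-\zeta$, $\tilde v\le\zeta$ and $\tilde w\ge1-\zeta$. At such points $\Psi+2\eta\ge1-6\zeta$ by Lemma 3, and $\ell\ge1-\zeta$. Hence

$$f(S^*)\ge1-\eta+6\eta/\delta\ge1,\qquad \delta f(S^*)\ge\delta+5\eta.$$

*The index.* Adding an element $y$ moves $p$ by a fixed vector $d_y\ge0$ with $\|d_y\|_1\le2/m$. Taylor's theorem gives $f_y(A)=\nabla\bar F(p(A))\cdot d_y+O(k^{-2})$ for $y\notin A$. Summing over $y\in S$, where $|S|\le k$, and applying (6) for $\bar F$ yields

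$$\varphi_f(S,A)\ge-\delta-4\eta-O(1/k).$$

So (2) holds for large $k$ and every choice of $B,W$. When $|S|=2$, the quantity $-\varphi_f(S,A)$ is a mixed second difference of $\bar F$, and is therefore $O(k^{-2})$.

*Indistinguishability.* Fix a set $S$. The second coordinate of $p(S)$ is the mean of $m$ samples drawn without replacement from a $\{0,1\}$-valued population, and its expectation is the first coordinate. The third coordinate is related to the fourth in the same way. By Hoeffding's inequality [16], each deviates from its expectation by more than $\zeta$ with probability at most $2e^{-2\zeta^2m}$.

Fix the algorithm's random bits and run it on the oracle $H(u,z)+6\eta/\delta$, which does not depend on $B$ or $W$. This determines at most $e^{\gamma k}$ queries and one output. Take $\gamma=\zeta^2\eta$. For large $k$, all these sets are balanced except with probability at most

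$$4(e^{\gamma k}+1)e^{-2\zeta^2m}\le\eta.$$

When they are all balanced, induction over the queries shows that the run on $f$ is identical. The output has size at most $k$, so $Kz\le\eta$. Using (13) in this event and $\bar F\le1$ otherwise, we obtain

$$E[f(S)]\le\rho^+(\delta)+3\eta+6\eta/\delta\le\rho^+(\delta)+\varepsilon.$$

Average over the random bits. Some fixed pair $(B,W)$ satisfies the same bound, and $f(S^*)\ge1$ completes the proof. ∎

**Proof of Corollary 2.** Choose $\delta\in(0,1]$ and $\varepsilon>0$ with $C_1\delta+\varepsilon\le(\alpha-0.392)/2$. The instances of Theorem 3 have $n\le Ck$, so for large $k$ the algorithm makes at most $e^{\gamma k}$ queries. Since $\rho^+(\delta)<0.392$, the theorem gives

$$0.392+\varepsilon\ge\alpha-C_1\delta-C\beta(k)/k^2.$$

Hence $\beta(k)\ge(\alpha-0.392)k^2/(2C)$. ∎
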